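# Three Fixpoint Operators Suffice for Linear Time Mu-Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of fixpoint operators needed in linear time μ-calculus (νTL) is determined in this paper. Every occurrence of μ or ν is counted, so subformulas cannot be shared. We show that every closed νTL formula is equivalent to a guarded formula with three operators, and that two do not suffice. For safety and co-safety properties the exact number is two. If no variable may depend on another, the exact number is five. The first two lower bounds use two atomic propositions, and the third uses four. Finally, passing to a guarded formula with three operators can increase the length from $n$ to $2^{\Omega(\sqrt n)}$.

## 1 Introduction

Linear time μ-calculus (νTL) [2], [3] is built from atomic propositions by Boolean connectives, the next operator, and least and greatest fixpoints. It defines exactly the ω-regular properties.

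Liu, Duan and Tian [1] study νTL through a graph whose edges are marked with sets of fixpoint variables. Each variable is bound at most once, and loops are examined by means of a dependency relationship between variables. Accordingly, their estimates contain a parameter $n_v$, the number of fixpoint subformulas. We ask how large $n_v$ has to be. Do more complicated properties need more variables, or longer chains of dependencies?

It is known that alternation between μ and ν can be removed on words [4], [5]. Two variable *names* also suffice, if a name may be bound repeatedly. Neither fact bounds $n_v$. The usual translation of an ω-regular expression spends one operator on every star and every ω-power.

One can try to store the states of an automaton in a block of consecutive bits of a single variable, as Thomas [8] did for monadic quantifiers. The obstacle is that a fixpoint subformula occurs only once. Its context therefore sees one bit of it, at one fixed distance, and reading a whole block would take many copies. We overcome this with an outer fixpoint that moves the evaluation to special positions, where the one visible bit is the answer. The remaining positions hold the code. The same obstacle gives matching lower bounds.

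Our contributions are the following.

- Every closed formula is equivalent to a guarded formula with three operators and a single dependency (Theorem 8). Some LTL property of two propositions needs three (Theorem 12).
- Every ω-regular safety or co-safety property needs at most two operators (Theorem 9). Over two propositions, one is not enough (Theorem 13).
- Five operators suffice without any dependency (Theorem 10). Over four propositions, four do not suffice, even for guarded alternation-free formulas (Theorem 16). Thus alternation adds no expressive power, but it lowers the worst-case count for guarded formulas from five to three.
- Guarded formulas with three operators may have to be exponentially longer than unrestricted ones (Theorem 17).

No result below relies on the decision procedure of [1].

Section 2 fixes notation. Section 3 divides a word into cells, and Section 4 describes runs of an automaton by a graph on these cells. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 reviews related work and Section 8 concludes.

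## 2 Preliminaries

### 2.1 Syntax and Semantics of νTL

Let $\mathcal P$ be a finite nonempty set of propositions and let $\Sigma=2^{\mathcal P}$. Formulas are given by
$$\phi::=p\mid\neg p\mid X\mid\phi\vee\phi\mid\phi\wedge\phi\mid\bigcirc\phi\mid\mu X.\phi\mid\nu X.\phi .$$
On a word $w=w_0w_1\cdots\in\Sigma^\omega$, a formula denotes a set of positions. The formula $\bigcirc\phi$ holds at $i$ if $\phi$ holds at $i+1$, and μ and ν denote least and greatest fixpoints. We write $\sigma$ for either operator, $w^i$ for $w_iw_{i+1}\cdots$, and $w[i,j)$ for $w_i\cdots w_{j-1}$.

A closed formula *defines* the set of words on which it holds at position 0. Its truth at $i$ depends only on $w^i$. Its dual defines the complement and has equally many operators. "Operator" always means an occurrence of μ or ν.

A formula is *guarded* if a $\bigcirc$ lies between every variable occurrence and its binder. Its *depth* is the maximal nesting of $\bigcirc$. A *test* is a closed formula without operators. Every property of a prefix of bounded length is defined by a test, and we often specify tests in this way. The LTL modalities "eventually" and "always" are written $\mathbf F$ and $\mathbf G$.

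### 2.2 Dependency Relationship

Every variable is bound at most once. As in [1], $Y$ *depends on* $X$, written $X\lhd Y$, if $X$ occurs free in the subformula $\sigma Y.\phi$. A formula is *alternation-free* if there is no dependency between a μ-variable and a ν-variable. It is *independent* if there is no dependency at all.

An independent formula can be made guarded without adding operators. It suffices to replace unguarded occurrences of μ-variables by *false* and of ν-variables by *true* [15].

### 2.3 Topology

A set of words is *open*, or *co-safety*, if it is a union of cylinders $u\Sigma^\omega$. Its complement is then a *safety* set. A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is the complement of one. Call a closed formula *low* if it defines a $G_\delta$ or an $F_\sigma$ set. The following lemma is standard.

**Lemma 1.** *A closed formula without ν defines an open set. A closed alternation-free formula $\mu X.\theta$ defines an $F_\sigma$ set, unless $\theta$ contains a μ inside a ν. The dual statements also hold.*

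*Proof.* Expressions built from variables and fixed sets by $\wedge,\vee,\bigcirc,\mu$ preserve unions of increasing sequences. Each μ in such an expression is therefore the union of its finite approximants. By induction, open parameters give an open set and $F_\sigma$ parameters give an $F_\sigma$ set. In the second statement, the maximal ν-subformulas are closed and contain no μ. They define safety sets, which are $F_\sigma$. □

## 3 Layout of a Word

In this section we assign a role to every position of a word. The role of $i$ will depend only on $w^i$.

### 3.1 Markers

We use a version of Krieger's marker lemma [10], proved by the ruling set method of [11]. A position satisfying the test $\mathsf{mk}$ below is a *marker*.

**Lemma 2.** *For every $D\ge1$ there is a test $\mathsf{mk}$ such that any two markers of a word are more than $D$ apart, and only finitely many words have no marker.*

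*Proof.* Put $\ell=2D+1$. The *window* at $j$ is $w[j,j+\ell)$, encoded by $b=\ell|\mathcal P|$ bits. Call it *periodic* if it has a period at most $D$.

Let $S_0$ be the set of positions with non-periodic windows. For $t=1,\dots,b$, obtain $S_t$ from $S_{t-1}$ by deleting every position whose $t$-th bit is 1 and which lies within distance $D$ of an element of $S_{t-1}$ whose $t$-th bit is 0.

Two elements of $S_b$ within distance $D$ would have equal windows, which would then be periodic. So there are no such elements. Every element of $S_0$ lies within distance $bD$ of $S_b$. For $j\ge bD$, membership in $S_b$ is a fixed function of $w[j-bD,j+bD+\ell)$. Hence there is a test $\mathsf{mk}$ that holds at $i$ iff $i+bD\in S_b$.

Suppose $w$ has no marker. Then all windows from position $2bD$ on are periodic. If the windows at $j$ and $j+1$ have periods $d,d'\le D$, then for $e=j+\ell$ we have
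$$w_e=w_{e-d'}=w_{e-d'-d}=w_{e-d}.$$
So the window at $j+1$ also has period $d$. It follows that $w=uv^\omega$ with $|u|=2bD$ and $|v|\le D$. □

### 3.2 Output Positions

Fix an ω-regular language $L$ and a nondeterministic Büchi automaton $\mathcal A$ for it, with states $1,\dots,n$ and initial state $s_0$. Let $L_s$ be the language accepted from state $s$. Let $C\le2^n$ be the number of residuals $u^{-1}L$. Put
$$B=3C+1,\qquad N=2n+3,\qquad D=NB,$$
and take $\mathsf{mk}$ from Lemma 2.

For $1\le d\le C$, let the test $\mathsf{merge}_d$ hold at $i$ if
$$w[i,i+C)^{-1}L=w[i+d,i+C)^{-1}L .$$
In that case $w^i\in L$ iff $w^{i+d}\in L$.

**Definition 1.** A position $i$ is an *output position* if no $\mathsf{merge}_d$ holds at $i$, or if $[i,i+C)$ contains a marker. The corresponding test is $\mathsf{out}$. All other positions are *free*.

**Lemma 3.** *Any $B$ consecutive positions include a free one.*

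*Proof.* Since $D>4C$, the second clause of Definition 1 applies to at most one interval of at most $C$ of these positions. So it misses $C+1$ consecutive positions $i_0,\dots,i_0+C$. Two of them, $i<i'$, satisfy
$$w[i,i_0+C)^{-1}L=w[i',i_0+C)^{-1}L.$$
Reading further letters preserves this equality. Hence $\mathsf{merge}_{i'-i}$ holds at $i$, and $i$ is free. □

At the cost of one operator, it is enough to define $L$ at output positions and on words without markers.

**Lemma 4.** *Let $\gamma$ be a closed formula defining a subset of $L$. Suppose this subset contains every word of $L$ that satisfies $\mathsf{out}$ or has no marker. Then $L$ is defined by*
$$\mathsf{route}(\gamma)=\mu X.\Big(\gamma\vee\bigvee_{d=1}^{C}(\mathsf{merge}_d\wedge\bigcirc^dX)\Big).$$

*Proof.* The set $\{i:w^i\in L\}$ is a prefixed point, so the formula implies membership in $L$.

Conversely, let $w\in L$. If $w$ has no marker, then $\gamma$ holds. Otherwise let $m$ be a marker. A free position $i\le m$ satisfies $i\le m-C$ and some $\mathsf{merge}_d$, so we can move from $i$ to $i+d\le m$. Starting from 0, we reach an output position $i$ with $w^i\in L$. There $\gamma$ holds. □

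### 3.3 Cells

Write $i\oplus k$ for the $k$-th free position after $i$, with $i\oplus0=i$. A free position is *live* if some marker follows it, and *dead* otherwise. A free position $i$ is an *anchor* if a marker lies between $i$ and $i\oplus1$. By Lemma 3 and the choice of $D$, distinct anchors are at least $N$ free steps apart.

For live $i$, let $\Delta(i)$ be the least $k\ge0$ such that $i\oplus k$ is an anchor. The *offset* of $i$ is $\Delta(i)\bmod N$.

**Definition 2.** A live position is

- a *slot for state $s$* if its offset is $2s-1$, where $1\le s\le n$;
- a *sync position* if its offset is $N-1$ or $N-2$;
- *blank* otherwise, that is, if its offset is one of $0,2,\dots,2n$.

A position $i$ of offset $N-1$ is a *head*. Its *cell* is $i,i\oplus1,\dots,i\oplus(N-1)$.

The offsets in a cell are $N-1,\dots,0$, so cells are disjoint. Every anchor, except possibly the first, is the last position of a cell.

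**Example 1.** For $n=2$, a cell has seven positions. It will hold the bits $1\,1\,0\,b_2\,0\,b_1\,0$, where $b_s$ concerns state $s$. The pattern $11$ identifies the head. Output positions may lie between these bits and are skipped.

## 4 Slot Graph

In this section we represent runs of $\mathcal A$ on a fixed word $w$ by a graph. We then show that one variable can both locate the cells and follow the edges.

### 4.1 Definition of the Slot Graph

**Definition 3.** The *nodes* are the slots and the output positions. A slot $i$ for state $s$ has the *claim* $(i\oplus(2s-1),s)$. An output position $i$ has the claim $(i,s_0)$. A node with claim $(j,s)$ is *good* if $w^j\in L_s$, and *terminal* if $j\oplus2N$ is dead.

Terminal nodes have no outgoing edges. Consider a non-terminal node with claim $(j,s)$, and a cell with head $j\oplus k$, where $1\le k\le2N$. Let $j'$ be the last position of this cell. The node has an *edge* to the cell's slot for $s'$ if $\mathcal A$ can go from $s$ to $s'$ on $w[j,j')$. The edge is *accepting* if this can be done while visiting an accepting state, endpoints included.

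Let $\mathcal E$ be the set of words with no marker from position $2NB$ on. It is finite by Lemma 2. Hence for each $s$ there is a test $\mathsf{tail}_s$ that agrees with $L_s$ on $\mathcal E$. A terminal node with claim $(j,s)$ has $w^j\in\mathcal E$, so it is good iff $\mathsf{tail}_s$ holds at $j$.

### 4.2 Paths in the Slot Graph

**Lemma 5.**

(a) *A node is good if it has a path to a good node, or a path with infinitely many accepting edges.*

(b) *An accepting run witnessing that a node is good induces a path of good nodes from it, whose claims lie on the run. Either this path ends in a terminal node, or it has infinitely many accepting edges and visits all but finitely many cells.*

*Proof.* For (a), concatenate the run segments given by the edges.

For (b), consider a non-terminal node with claim $(j,s)$. The positions $j\oplus1,\dots,j\oplus2N$ are live, and one of the first $N$, say $i$, has offset 0. Whether or not $i$ is an anchor, $\Delta(i\oplus1)\ge N-1$. So the next $N$ free positions carry all offsets, and one of them is a head.

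We can therefore move to the first cell that begins after $j$, choosing the slot for the state that the run has at the cell's last position. Repeat this step. If the path is infinite, it visits all later cells, and its segments cover the run. □

### 4.3 Formulas for the Slot Graph

For a formula $\gamma$ without operators, put
$$\triangleright\gamma=\bigvee_{d=1}^B(\tau_d\wedge\bigcirc^d\gamma),$$
where the test $\tau_d$ holds at $i$ iff $i\oplus1=i+d$. Then $\triangleright^k\gamma$ holds at $i$ iff $\gamma$ holds at $i\oplus k$. We need three more kinds of tests.

- $\mathsf{near}_e$, for $0\le e<N$, holds at live positions with $\Delta=e$.
- $\mathsf{far}$ holds at free positions satisfying no $\mathsf{near}_e$. These *far* positions include all dead ones.
- $\mathsf{path}_{s,s',k}$ holds at $j$ if $\mathcal A$ can go from $s$ to $s'$ on $w[j,j\oplus(k+N-1))$.

The following formulas have a free variable $Z$. The argument of $\mathsf{put}$ is a family of formulas indexed by the state $s$.
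$$\begin{aligned}
\mathsf{head}&=Z\wedge\triangleright Z\\
\mathsf{off}_e&=\mathsf{near}_e\vee(\mathsf{far}\wedge\triangleright^{e+1}\mathsf{head})\\
\mathsf{sync}&=\mathsf{off}_{N-1}\vee\mathsf{off}_{N-2}\\
\mathsf{put}(\gamma_s)&=(\mathsf{out}\wedge\gamma_{s_0})\vee\bigvee_s(\mathsf{off}_{2s-1}\wedge\triangleright^{2s-1}\gamma_s)\\
\mathsf{node}&=\mathsf{put}(true)\\
\mathsf{end}(\gamma)&=\mathsf{put}(\mathsf{tail}_s\wedge\triangleright^{2N}\gamma)\\
\Diamond\gamma&=\mathsf{put}\Big(\big(\triangleright^{2N}\bigvee_e\mathsf{off}_e\big)\wedge\bigvee_{k=1}^{2N}\bigvee_{s'}\big(\triangleright^k\mathsf{head}\wedge\mathsf{path}_{s,s',k}\wedge\triangleright^{k+N-2s'}\gamma\big)\Big)
\end{aligned}$$
Define $\Diamond^{a}\gamma$ like $\Diamond\gamma$, with the path required to visit an accepting state. All arguments of these abbreviations will be free of operators, so expanding them duplicates no operator.

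Let $\mathit{Sync}$ and $\mathit{Dead}$ be the sets of sync and dead positions. Call a value of $Z$ *well formed* if it contains $\mathit{Sync}$ and no blank position.

**Lemma 6.** *Let $Z$ be well formed.*

(a) *At a live position, $\mathsf{head}$ holds iff the position is a head, and $\mathsf{off}_e$ holds iff its offset is $e$.*

(b) *At a position that is not dead, $\mathsf{put}(\gamma_s)$ holds iff the position is a node with a claim $(j,s)$ such that $\gamma_s$ holds at $j$.*

(c) *At a non-terminal node, $\Diamond\gamma$ holds iff some edge leads to a node satisfying $\gamma$. The same is true of $\Diamond^a\gamma$ and accepting edges. If $Z\cap\mathit{Dead}=\emptyset$, both formulas fail at terminal nodes.*

*Proof.* A live position $i\in Z$ has nonzero offset. So $i\oplus1$ is live and its offset is smaller by one. The only consecutive offsets that are both non-blank are $N-1$ and $N-2$. This proves the assertion about $\mathsf{head}$.

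If $\Delta(i)<N$, the assertion about $\mathsf{off}_e$ is immediate. Otherwise $i\oplus(e+1)$ is live, at distance $\Delta(i)-e-1$ from its anchor. It is a head iff $\Delta(i)\equiv e\pmod N$.

Part (b) follows, since $\mathsf{off}_e$ fails at output positions. For (c), the positions $j\oplus k$ inspected from a non-terminal node are live. The slot for $s'$ in the cell with head $j\oplus k$ is $j\oplus(k+N-2s')$. Finally, if $Z\cap\mathit{Dead}=\emptyset$, every $\mathsf{off}_e$ fails at dead positions, and so the first conjunct in $\Diamond$ and $\Diamond^a$ fails for terminal nodes. □

**Lemma 7.** *Suppose $\theta$ implies $\mathsf{node}$ under every valuation, and fix the variables other than $Z$. For a set $K$ of positions, let $f_K$ map a set $T$ of nodes to the set of nodes satisfying $\theta$ when $Z=K\cup T$. Then*
$$\begin{aligned}
\mu Z.(\mathsf{sync}\vee\theta)&=\mathit{Sync}\cup\operatorname{lfp}f_{\mathit{Sync}},\\
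\nu Z.(\mathsf{sync}\vee\theta)&=\mathit{Sync}\cup\mathit{Dead}\cup\operatorname{gfp}f_{\mathit{Sync}\cup\mathit{Dead}}.
\end{aligned}$$

*Proof.* Let $Z$ be any fixpoint of $\mathsf{sync}\vee\theta$. We show by induction on $\Delta(i)$ that the formulas $\mathsf{off}_e$ give the correct offset at each live position $i$. By the fixpoint equation, this implies that $i\in Z$ if $i$ is a sync position and $i\notin Z$ if $i$ is blank.

The case $\Delta(i)<N$ is immediate. Otherwise the proof of Lemma 6(a) uses well-formedness only at $i\oplus1,\dots,i\oplus\Delta(i)$, where the induction hypothesis applies. In particular, $\mathsf{head}$ fails at the anchor whatever follows it, because the anchor is blank. Thus every fixpoint is well formed.

The complement of $\mathit{Dead}$ is a prefixed point, since under this value $\mathsf{sync}$ and $\mathsf{node}$ fail at dead positions. The set $\mathit{Dead}$ is a postfixed point, since under this value $\mathsf{sync}$ holds at dead positions.

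Hence the least fixpoint has the form $\mathit{Sync}\cup T$, and the greatest has the form $\mathit{Sync}\cup\mathit{Dead}\cup T$, where $T$ is a set of nodes. By Lemma 6 and the preceding paragraph, a set of either form is a fixpoint iff $T$ is a fixpoint of the corresponding $f_K$. □

## 5 Formulas Based on the Slot Graph

### 5.1 Three Operators

**Theorem 8.** *Every closed νTL formula can be effectively transformed into an equivalent guarded formula with three operators $\mu X,\nu Y,\mu Z$, whose only dependency is $Y\lhd Z$.*

*Proof.* Let $L$ be the language of the formula. We choose $\mathcal A$ so that acceptance can be delayed: for every $v\in L_s$ and every infinite set $J$ of positions, some run from $s$ on $v$ is in an accepting state at infinitely many positions of $J$.

To obtain this, add a component in $\{0,1,2\}$ to any Büchi automaton for $L$. Allow the moves $0\to0$, $1\to1$, $1\to2$ and $2\to0$ always, and $0\to1$ only from an originally accepting state. The new accepting states are those with component 2.

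Define
$$\begin{aligned}
\zeta&=\mu Z.\big(\mathsf{sync}\vee\Diamond Z\vee\Diamond^a(\neg\mathsf{far}\wedge Y)\vee\mathsf{end}(\mathsf{far}\wedge Y)\big),\\
\chi&=\nu Y.\big((\mathsf{far}\wedge\triangleright(\mathsf{far}\wedge Y))\vee(\neg\mathsf{far}\wedge\zeta)\big).
\end{aligned}$$
The variable $Y$ has two tasks. At far positions it detects that no marker will follow. Elsewhere it checks the Büchi condition.

*Far positions.* The formula $\chi$ holds at a far position iff all later free positions are far. Anchors are not far, so this happens iff the position is dead.

Now let $Y$ be any set whose far elements are exactly the dead positions. Lemmas 6 and 7 give the following description.

> (∗) A node satisfies $\zeta$ iff some finite path from it ends in a good terminal node, or ends with an accepting edge into a non-far element of $Y$.

*Non-far nodes.* We claim that $\chi$ holds at a non-far node iff the node is good.

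(⇒) Take $Y$ to be the value of $\chi$. Its non-far elements satisfy $\zeta$. Applying (∗) repeatedly gives a path that ends in a good terminal node or has infinitely many accepting edges. Lemma 5(a) applies.

(⇐) Take $Y$ to consist of the dead positions and the good non-far nodes. We show that every good node satisfies $\zeta$.

If there are finitely many anchors, there are finitely many cells. The path of Lemma 5(b) then ends in a good terminal node.

Otherwise choose a run that is in an accepting state at infinitely many anchors. There are no terminal nodes, so the induced path visits all but finitely many cells. It therefore has an accepting edge into a cell whose last position is an anchor. The target is good and has $\Delta<N$, so it is a non-far element of $Y$.

In both cases (∗) applies. Hence $Y$ is a postfixed point, and the claim follows.

*The formula.* Output positions are non-far nodes. A dead position $i$ has $w^i\in\mathcal E$. In a word without markers, position 0 is an output position or is dead. So Lemma 4 shows that
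$$\mathsf{route}\big((\mathsf{out}\vee(\mathsf{far}\wedge\mathsf{tail}_{s_0}))\wedge\chi\big)$$
defines $L$. The subformulas $\chi$ and $\zeta$ occur once each, and $X$ does not occur in $\chi$. Every variable occurrence is guarded, and all tests are computable from $\mathcal A$. □

### 5.2 Safety and Co-safety Properties

**Theorem 9.** *Every ω-regular co-safety property is defined by a guarded independent formula with two operators, both μ. Dually, two operators ν suffice for every ω-regular safety property.*

*Proof.* Let $L$ be open. Take for $\mathcal A$ the deterministic automaton of its residuals, in which only the sink $\Sigma^\omega$ is accepting. Let the test $\mathsf{hit}_s$ say that the run from $s$ reaches this sink within $H$ steps. It implies membership in $L_s$. Since $\mathcal E$ is finite, we can choose $H$ so that each $\mathsf{hit}_s$ agrees with $L_s$ on $\mathcal E$. Put
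$$\zeta_0=\mu Z.(\mathsf{sync}\vee\Diamond Z\vee\mathsf{put}(\mathsf{hit}_s)).$$

By Lemmas 5–7, every node satisfying $\zeta_0$ is good. Conversely, the path of Lemma 5(b) from a good node reaches a good terminal node or a slot for the sink. Either one satisfies $\mathsf{put}(\mathsf{hit}_s)$. Thus $\mathsf{route}(\mathsf{hit}_{s_0}\vee(\mathsf{out}\wedge\zeta_0))$ defines $L$. □

### 5.3 Independent Formulas

**Theorem 10.** *Every closed νTL formula is equivalent to a guarded independent formula with five operators.*

*Proof.* Every ω-regular language has a limit-deterministic Büchi automaton [13]. Such an automaton has a set $R$ of states, containing all accepting states, such that each state in $R$ has at most one successor per letter, and this successor lies in $R$. Take such an $\mathcal A$. Let $\mathsf{det}=\mathsf{put}(\gamma_s)$, where $\gamma_s$ is *true* for $s\in R$ and *false* otherwise.

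Using a fresh copy of $Z$ in each line, define
$$\begin{aligned}
\zeta_1&=\mu Z.(\mathsf{sync}\vee\Diamond Z\vee\Diamond^a true),\\
\zeta_2&=\nu Z.\big(\mathsf{sync}\vee\mathsf{end}(\mathsf{head}\wedge\triangleright^2Z)\vee(\mathsf{det}\wedge\zeta_1\wedge\Diamond Z)\big),\\
\zeta_3&=\mu Z.(\mathsf{sync}\vee\Diamond Z\vee(\mathsf{node}\wedge\zeta_2)).
\end{aligned}$$

By Lemmas 6 and 7, a node satisfies $\zeta_1$ iff some path from it contains an accepting edge. Such a node is not terminal.

In $\zeta_2$, Lemma 7 lets us assume that $Z$ is well formed and contains $\mathit{Dead}$. Then $\mathsf{head}\wedge\triangleright^2Z$ holds at all dead positions. It fails at live positions, because offset $N-3$ is blank. So, among nodes, the second disjunct holds exactly at the good terminal ones. The formula $\Diamond Z$ has its intended meaning at every node satisfying $\zeta_1$. Consequently a node satisfies $\zeta_2$ iff it starts a path along which $\mathsf{det}\wedge\zeta_1$ holds forever, or until a good terminal node is reached.

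Such a node is good. For a finite path this is Lemma 5(a). For an infinite path, the state of the first claim lies in $R$, so all paths from that node follow one run. Since $\zeta_1$ holds along the whole path, this run visits accepting states arbitrarily late.

Conversely, consider the path of Lemma 5(b) from a good node. If it is finite, its last node satisfies $\zeta_2$. If it is infinite, $\mathsf{det}\wedge\zeta_1$ holds from some node on, and that node satisfies $\zeta_2$.

Hence a node satisfies $\zeta_3$ iff it is good. By Lemma 4, $L$ is defined by
$$\mathsf{route}\big((\mathsf{out}\wedge\zeta_3)\vee(\mathsf{tail}_{s_0}\wedge\nu Y.(\neg\mathsf{mk}\wedge\bigcirc Y))\big).$$
This formula is guarded and has five fixpoint subformulas, all closed. □

## 6 Lower Bounds

In this section we show that the numbers three, two and five are optimal. We repeatedly use the fact that a monotone function of one bit is constant or is the identity. A fixpoint subformula is *maximal* if it lies inside no other.

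### 6.1 Two Operators Do Not Suffice

Let
$$\lambda=(p\vee\mathbf{GF}p)\wedge\mathbf{GF}q .$$

**Lemma 11.** *Every formula $\phi$ defining $\lambda$ has two nested operators. If $\phi$ has only one maximal fixpoint subformula, it has three nested operators.*

*Proof.* Without nested operators, a formula defines a Boolean combination of open sets by Lemma 1. Such a set is constant on some cylinder. But $\lambda$ is constant on no cylinder.

Suppose that $\chi=\sigma X.\theta$ is the only maximal fixpoint subformula, and that it lies under $d$ occurrences of $\bigcirc$. On each sufficiently small cylinder, $\phi$ is a nonconstant monotone function of $\bigcirc^d\chi$. Hence $\phi\equiv\bigcirc^d\chi$. Since $\lambda$ depends on the first letter, $d=0$.

Consider the words in $P=\{p\}\,\{\emptyset,\{q\}\}^\omega$. On each of them the value of $\chi$ is a subset of $\{0\}$, and $p$ holds exactly at 0. So $\chi$ holds at 0 iff $\theta[false/X]$ does, when $\sigma=\mu$, and iff $\theta[p/X]$ does, when $\sigma=\nu$.

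On $P$, the property $\lambda$ says that $q$ holds infinitely often. It is constant on no cylinder of $P$. By the first argument, $\theta$ has two nested operators. □

**Theorem 12.** *No formula with at most two operators, guarded or not, defines $\lambda$.*

*Proof.* By Lemma 11 the two operators would be nested. There would then be only one maximal fixpoint subformula, and hence a third operator. □

### 6.2 Streams

Let $\phi$ be closed and guarded, with depth at most $h$, where $h\ge1$. The fixpoint subformulas form a forest, so we may speak of the children and ancestors of a variable.

Let $d_X$ be the number of occurrences of $\bigcirc$ above the binder of $X$. On a fixed word, let $y_X(j)\in\{0,1\}$ be the value of the subformula $\sigma X.\theta$ at position $j+d_X$, with the ancestors of $X$ interpreted by their fixpoints. We call $y_X$ the *stream* of $X$. Unfolding the definitions gives two facts.

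- **(S1)** The value of $\phi$ at $j$ is a function of $w_j\cdots w_{j+h}$ and of the bits $y_X(j)$ for maximal $X$.
- **(S2)** The bit $y_X(j)$ is a function of $w_j\cdots w_{j+h}$, of the bits $y_{X'}(j+1),\dots,y_{X'}(j+h)$ where $X'$ is $X$ or an ancestor, and of the bits $y_Y(j)$ for the children $Y$ of $X$.

These functions depend only on $\phi$ and are monotone in the bits.

When streams are evaluated, a subformula under $e$ occurrences of $\bigcirc$ is inspected only at positions at least $e$. Guardedness thus gives a third fact.

- **(S3)** If $X$ is maximal and $y_X(j)=c$ for all $j\ge1$, then replacing the occurrences of $X$ by the constant $c$ leaves the streams of its descendants unchanged.

**Theorem 13.** *The co-safety property $\mathbf Fp\wedge\mathbf Fq$ needs two operators, and so does its complement.*

*Proof.* The property is not a test. Suppose it is defined by a formula with a single variable $X$. This formula is independent, so we may assume that it is guarded.

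Compare the words $\{p\}\emptyset^{2h}\{q\}^\omega$ and $\{p\}\emptyset^\omega$. For $j\le h$, the letters $w_j\cdots w_{j+h}$ do not decide the property. By (S1), $y_X(j)$ is therefore its truth value at $j$. So $y_X(1)=\dots=y_X(h)=0$ on both words. By (S2), $y_X(0)$ is the same on both. But only the first word has the property. The complement is handled by duality. □

The next lemma removes the influence of one isolated operator.

**Lemma 14.** *Suppose the maximal fixpoint subformulas of $\phi$ are $\sigma X.\theta$ and at most one other, $\eta$, which has a single operator. For every nonempty $\Gamma\subseteq\Sigma$ there is $z\in\Gamma^*$ with the following property. If $w^j\in uz\Gamma^\omega$, where $|u|>h$, and $\phi$ is not constant on $uz\Gamma^\omega$, then $y_X(j)$ is the value of $\phi$ at $j$. Moreover, $z$ can be chosen so that all its extensions in $\Gamma^*$ have this property.*

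*Proof.* The language of $\eta$ has finitely many residuals, each an open set or a safety set. Any $z\in\Gamma^*$ can be extended so that a given residual is constant on $z\Gamma^\omega$. Do this for each residual in turn. Then $\eta$ is constant on $u'z\Gamma^\omega$ for every $u'$, and this remains true when $z$ is extended. If there is no $\eta$, let $z$ be empty.

On $uz\Gamma^\omega$, all arguments in (S1) except the bit of $X$ are now fixed. The remaining monotone function is nonconstant, so it is the identity. □

### 6.3 Four Operators Do Not Suffice Without Alternation

We need an instance of the strictness of Wagner's hierarchy [14], and include its short proof. Let $K\subseteq\{1,\dots,6\}^\omega$ consist of the words whose limit superior is odd.

**Lemma 15.** *$K$ is not a Boolean combination of four $G_\delta$ sets.*

*Proof.* Let four $G_\delta$ sets be given. For $t=6,\dots,1$ in turn, choose sets $P_t=u_t\{1,\dots,t\}^\omega$ with $P_6\supseteq\dots\supseteq P_1$, so that each given set is dense in $P_t$ or disjoint from it. This is achieved by extending $u_t$ whenever a set is neither.

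The family of given sets meeting $P_t$ can only shrink as $t$ decreases. So it is the same for two consecutive values of $t$. By Baire's theorem, $P_t$ contains a word with limit superior $t$ that lies in all given sets meeting $P_t$. We obtain a word in $K$ and a word outside $K$ that belong to the same given sets. □

Identify the letters over four propositions with $0,\dots,15$. For a word $w$ with limit superior $t$, put
$$w\in\Lambda\iff\begin{cases}t\text{ is odd},&\text{if }w_0\ne15,\\ \lfloor t/2\rfloor\text{ is odd},&\text{if }w_0=15.\end{cases}$$
This is an LTL property.

**Theorem 16.** *No guarded alternation-free formula with at most four operators defines $\Lambda$. Hence no independent formula with at most four operators defines it.*

*Proof.* Suppose a guarded alternation-free formula $\phi$ with at most four operators defines $\Lambda$. We have $v\in K$ iff $0^{h+1}v\in\Lambda$. By (S1) and Lemma 15, some maximal subformula $\sigma X.\theta$ is not low. It has at least three operators by Lemma 1, so Lemma 14 applies. Put $c=0$ if $\sigma=\mu$ and $c=1$ if $\sigma=\nu$. Let $a$ be the letter $1-c$.

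*Step 1: a family of words on which $X$ is constant.* For $2\le t\le13$, take the word of Lemma 14 for $\Gamma_t=\{0,\dots,t\}$ and append $t\,a^{2h}$. Call the resulting block $z_t$. For $v\in\{1,\dots,6\}^\omega$, define
$$\pi(v)=15\;z_{2+c}\;z_{2v_0+c}\;z_{2v_1+c}\cdots .$$
The map $\pi$ is continuous, and $\pi(v)\in\Lambda$ iff $v\in K$. At every position $j\ge1$ of $\pi(v)$, the value of $\phi$ is $c$.

Let $w=\pi(v)$ and $j\ge0$. Among the blocks starting after $j+h$, choose one with the largest index $t$. Then $w^j\in uz_t\Gamma_t^\omega$ for some $u$ with $|u|>h$. The language $\Lambda$ is not constant on this set, as the endings $0^\omega,1^\omega,2^\omega$ show. By Lemma 14,
$$y_X(0)=1\iff v\in K,\qquad\text{and}\qquad y_X(j)=c\ \text{ for all }j\ge1 .$$

*Step 2: the formula is a chain.* By (S3), on these words we may replace $X$ by $c$ in the subformulas of its children. They become closed and remain alternation-free. If all of them were low, (S2) would express $K$ as a Boolean combination of three $G_\delta$ sets.

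So one child, $Y$, has a subformula that is not low. By Lemma 1 this subformula has three nested operators of alternating types. They exhaust the remaining operators, so $X$ is the only maximal variable and $Y$ is its only child.

Let $Z$ be the child of $Y$. It does not depend on $Y$, since $\phi$ is alternation-free. After $X$ is replaced by $c$, the subformula of $Z$ is therefore closed. It has two operators, so it is low.

*Step 3: long runs of $a$ fix the value of $Y$.* In the function of (S2) for $X$, set all letters to $a$ and all later bits of $X$ to $c$. What remains is a monotone function $g$ of the bit of $Y$.

Suppose $g(1-c)=c$. Then $g$ is constantly $c$. On $a^\omega$, the constant valuation $c$ is thus a fixpoint of $\theta$. By the choice of $c$, it is the fixpoint selected by $\sigma$. But $\Lambda$ is not constant on $a^{h+1}\Sigma^\omega$, so by (S1) the bit $y_X(0)$ equals the value of $\phi$ on $a^\omega$. This value is $1-c$, a contradiction.

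Hence $g(1-c)=1-c$. On $\pi(v)$ it follows that $y_Y(j)=c$ whenever $w_j\cdots w_{j+h}=a^{h+1}$. This holds at $h$ consecutive positions $j_0,\dots,j_0+h-1$ of the first block, which does not depend on $v$.

*Step 4: conclusion.* Apply (S2) to $Y$ at $j_0-1,\dots,0$, and then to $X$ at 0. This expresses $y_X(0)$ as a fixed monotone function of $y_Z(0),\dots,y_Z(j_0-1)$. As conditions on $v$, these bits are all $G_\delta$ or all $F_\sigma$. Both classes are closed under finite unions and intersections. So $K$ is $G_\delta$ or $F_\sigma$, contrary to Lemma 15.

The statement about independent formulas follows from Section 2.2. □

### 6.4 Complexity Issues

Fix $\mathcal P$ and start from a Büchi automaton with $n$ states. Then $D=2^{O(n)}$. By the proof of Lemma 2, the words of $\mathcal E$ are distinguished by prefixes of length $O(D^2)$. All tests in Theorem 8 can therefore be given depth $O(D^2)$, and the whole formula has depth $2^{O(n)}$. This bound cannot be made polynomial.

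**Theorem 17.** *For each $k\ge7$ there is a property $\Lambda_k$ of three propositions, defined by a guarded formula of length $O(k^2)$ and by a Büchi automaton with $O(k^2)$ states, such that every guarded formula for $\Lambda_k$ with at most three operators has depth at least $(2^k-1)/3$.*

*Proof.* Let $M=\operatorname{lcm}(1,\dots,k)$, so that $M\ge2^k$ [16]. Let $J$ say that $r$ occurs and that its first position is not divisible by $M$. Put
$$\Lambda_k=\lambda\vee(\mathbf{FG}r\wedge J).$$
The property $J$ is a disjunction, over $m\le k$, of properties checked by a counter modulo $m$. This gives both size bounds.

Let $\phi$ be a guarded formula for $\Lambda_k$ with at most three operators and depth $h$. Suppose $M\ge3h+2$. Setting $r$ to false gives a formula for $\lambda$ of the same shape. By Lemma 11, the variables of $\phi$ form a chain $X_1,\dots,X_m$ with $m\le3$, listed from the outside in, together with at most one isolated variable.

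Take $z$ from Lemma 14 for $\Gamma=\Sigma$, and let
$$w=\emptyset^M\{r\}^{h+1}z\{r\}^\omega .$$
We prove by induction on $t\le m$ that
$$y_{X_t}(0)=0,\qquad y_{X_t}(j)=1\quad\text{for }1\le j<M-(t-1)h .$$
For $t=1$ this follows from Lemma 14, because $\Lambda_k$ is constant on no cylinder.

Assume the statement up to $t$. For $0\le j<M-th$, all letters in (S2) for $y_{X_t}(j)$ are $\emptyset$, and all later bits of $X_1,\dots,X_t$ appearing there are 1. This range includes $j=0$ and $j=1$.

If $t<m$, then throughout this range $y_{X_t}(j)$ is one fixed nonconstant monotone function of $y_{X_{t+1}}(j)$. So the two streams agree there, which proves the statement for $t+1$.

If $t=m$, there is no child, and (S2) gives $y_{X_m}(0)=y_{X_m}(1)$. This is a contradiction. Hence $h\ge(M-1)/3$. □

## 7 Related Work

The collapse of the alternation hierarchy on words is treated by Arnold and Niwiński [5] and by Lange [4]. Gutierrez, Klaedtke and Lange [6] extend it to other classes of structures. These results restrict dependencies between μ and ν, but not the number of operators. Theorems 10 and 16 bound that number and show that the bound is exact.

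Berwanger, Grädel and Lenzi [7] count variable names and prove that this hierarchy is strict for modal μ-calculus. On words two names suffice, by the usual inductive translation of ω-regular expressions. Das and De [18] study fixpoint expressions for ω-regular languages algebraically. Lehr and Bruse [19] characterize the individual words on which all fixpoints can be replaced by finite approximants. We know of no published constant bound on the number of operator occurrences needed for all ω-regular properties.

The closest classical result is Thomas's theorem that one existential monadic quantifier defines every regular language [8]. Potthoff [9] develops related codings for logics on words and trees. Our cells adapt this idea. In those logics a first-order formula can inspect the coded predicate as often as it likes, and can refer to the beginning of the structure. Neither is possible here.

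Markers come from symbolic dynamics [10], and the merging of runs behind Lemma 3 goes back to McNaughton [12]. We use merging to overcome the single occurrence of a subformula. The streams of Section 6 turn the same restriction into lower bounds.

A recent preprint of OpenAI [17] bounds the generalized star height of regular languages by three. That result limits the nesting of stars, with unrestricted concatenation and complement, and does not limit their number. Our proofs do not use it.

## 8 Conclusion

We have proved that three fixpoint operators are necessary and sufficient for νTL. In the terms of [1], every property has a guarded formula with $n_v=3$ and a dependency relationship consisting of one pair. The exact number is two for safety and co-safety properties, and five when dependencies are forbidden. The guarded three-operator form can be exponentially longer than the original formula, so it does not by itself speed up satisfiability checking.

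Two questions remain. The first is whether one can decide if a given property needs one, two or three operators. The second is the exact worst-case depth of guarded three-operator formulas for $n$-state Büchi automata, which lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$.
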